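# Design-based limits of sample splitting for black-box covariate adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Zhao (2026) adjust a nonadaptive experiment by predicting each unit's outcomes from the units before it. Their Wald interval is valid for bounded outcomes and any bounded learner whose average conditional variance converges, but the average prediction uses only half of the sample. We ask which other choices of training sets have this guarantee. We consider independent assignments with probabilities bounded away from zero, and the augmented inverse-propensity-weighted estimator with one prediction per unit. First, a training scheme that has the guarantee at even one confidence level must be nearly sequential: the $T$ units can be ordered so that each trains on $o(T)$ later units, and only $o(T)$ disjoint pairs train on each other. Such a scheme asymptotically uses at most half of the sample on average. Second, these conditions are sufficient once a fixed fraction of each training set, however small, is deleted independently at random. For schemes thinned in this way, we obtain an exact characterization and a central limit theorem that assumes neither an acyclic training graph nor a stable learner. Without thinning, the guarantee holds if the training graph has $o(T^{k/2})$ directed cycles of each length $k$, and it can fail with $O(T^{k/2})$.

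## 1 Introduction

Covariate adjustment improves the precision of a randomized experiment by subtracting a prediction from each outcome. Under independent assignments, the augmented inverse-propensity-weighted (AIPW) estimator is unbiased for any learning algorithm, provided that no unit helps to train its own prediction. Inference is harder, because the training data make the unit-level terms dependent.

Most existing theory controls this dependence by restricting the learner. Wager et al. (2016) and Chernozhukov et al. (2018) justified cross-fitting for learners that converge. Bayle et al. (2020) and Austern and Zhou (2025) proved central limit theorems for cross-validation with stable learners, and Fava (2026) treated cross-fitting under conditions that include a weaker form of stability. A second approach restricts the training sets. Blum et al. (1999), Luedtke and van der Laan (2016), and Wager (2024) trained only on earlier units, which produces a martingale. Li and Zhao (2026) developed this approach in the design-based framework, calling it *adaptive covariate adjustment*.

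Negative results are available for particular schemes. Kearns and Ron (1999) gave failures of leave-one-out validation, Nachum et al. (2025) gave lower bounds for the mean squared error of $k$-fold validation, and Wager (2024) showed by simulation that treating folds as independent inflates the type I error. These results leave open whether some other arrangement of training sets keeps the black-box guarantee while using more data. We address this question in two parts.

**A converse to adaptive covariate adjustment.** We show that every scheme with the black-box guarantee is nearly sequential. Requiring the guarantee at a single level, such as 95%, is enough to force this. The obstruction persists when the variance is known exactly, so consistent variance estimation does not remove it. Consequently, the training-set sizes of Li and Zhao (2026) are the largest possible, to first order, for estimators of their form.

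**Central limit theorems beyond sequential training.** We show that every nearly sequential scheme has the guarantee after slight random thinning, even if its training graph has many short cycles. For deterministic schemes, we find the number of cycles that can always be tolerated. An example shows that thinning cannot be omitted from the characterization.

The closest probabilistic precedent that we know is due to Üstünel and Zakai (1995), who obtained Gaussian Skorokhod integrals from integrands with constant norm and quasi-nilpotent derivative. Our learners need no smoothness. Thinning supplies a substitute for the derivative, through a higher-order version of the observation of Soloff et al. (2024) that bagging stabilizes every bounded algorithm.

**Notation.** We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and set $q_\alpha=\Phi^{-1}(1-\alpha/2)$. Limits are taken as $T\to\infty$. Populations, assignment probabilities, schemes, and learners may all depend on $T$.

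## 2 Setting

### 2.1 Design and training schemes

There are $T$ units and a fixed number $K\ge2$ of treatment levels. Unit $t$ has fixed covariates $X_t$ and fixed potential outcomes $Y_t(z)$. The assignments $Z_1,\dots,Z_T$ are independent, with known probabilities $e_t(z)\ge\underline e$ for a constant $\underline e>0$. We observe $Y_t=Y_t(Z_t)$. For a fixed nonzero $c\in\mathbb R^K$ with $\sum_zc_z=0$, the estimand is
$$\tau=T^{-1}\sum_t\tau_t,\qquad \tau_t=\sum_zc_zY_t(z).$$
We assume such a design throughout.

**Definition 1 (Training scheme).** A scheme is a matrix $P=(p_{ts})\in[0,1]^{T\times T}$ with zero diagonal. The training set of unit $t$ is $N_t=\{s:I_{ts}=1\}$, where the $I_{ts}\sim\text{Bernoulli}(p_{ts})$ are independent of each other and of the assignments. The scheme is *deterministic* if all $p_{ts}\in\{0,1\}$, and *$\eta$-thinned* if all $p_{ts}\le1-\eta$.

A deterministic scheme is a directed graph, with an arc $t\to s$ when $s\in N_t$. Replacing $P$ by $(1-\eta)P$ deletes each arc independently with probability $\eta$. We treat schemes with random folds conditionally on the folds.

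**Example 1.** The sequential scheme of Li and Zhao (2026) has $N_t=\{1,\dots,t-1\}$. Cross-fitting trains each unit on all folds other than its own.

**Example 2.** Split the units into three equal folds. Train the first on the second, the second on the third, and the third on the first. No two units train on each other.

**Example 3.** Split the units into consecutive blocks of odd size $b=o(T)$. Train each unit on all earlier blocks and on the $(b-1)/2$ units that follow it cyclically within its block. For $b\ge3$, this graph has of order $Tb^2$ directed triangles.

### 2.2 Estimation and black-box validity

A *learner* is any rule that computes predictions $\hat m_t(z)$ from $t$, $X_t$, $N_t$, the assignment probabilities, and $\{(X_s,Z_s,Y_s):s\in N_t\}$. The AIPW estimator is
$$\hat\tau=T^{-1}\sum_t\hat\tau_t,\qquad 
\hat\tau_t=\sum_zc_z\left[\hat m_t(z)+\frac{\mathbb 1(Z_t=z)}{e_t(z)}\{Y_t-\hat m_t(z)\}\right].$$
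With $A_t(z)=Y_t(z)-\hat m_t(z)$, its unit-level error is
$$D_t=\hat\tau_t-\tau_t=\sum_zc_z\left\{\frac{\mathbb 1(Z_t=z)}{e_t(z)}-1\right\}A_t(z).$$
Given everything except $Z_t$, this error has mean zero and variance
$$v_t=\sum_z\frac{c_z^2A_t(z)^2}{e_t(z)}-\Big\{\sum_zc_zA_t(z)\Big\}^2.$$

Let $\hat V$ be the sample variance of either the $\hat\tau_t$ or the $\hat\tau_t-\sum_zc_z\hat m_t(z)$. These are the two variance estimators of Li and Zhao (2026), and all our results hold for both. The Wald interval is $\mathcal S_\alpha=[\hat\tau\pm q_\alpha(\hat V/T)^{1/2}]$.

**Condition 1.** The values $Y_t(z)$ and $\hat m_t(z)$ are bounded uniformly over $T$, units, training sets, and assignments. Moreover, $\check V=T^{-1}\sum_tv_t$ converges in probability to a constant $\sigma^2>0$.

Condition 1 is the bounded, single-contrast counterpart of Conditions 3–4 of Li and Zhao (2026). It does not require the predictions to converge.

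**Definition 2.** Fix the design and the contrast. A sequence of schemes is *valid at level $\alpha$* if $\liminf\mathbb P(\tau\in\mathcal S_\alpha)\ge1-\alpha$ for all populations and learners that satisfy Condition 1. It is *normal* if $\sqrt T(\hat\tau-\tau)\to\mathcal N(0,\sigma^2)$ in distribution for all of them.

## 3 Necessary conditions for valid inference

### 3.1 Nearly sequential schemes

Define the *look-ahead* and the *reciprocity* of a scheme by
$$d_T=\min_{\prec}\max_t\sum_{s:\,t\prec s}p_{ts},\qquad 
\mu_T=\max_{\mathcal M}\sum_{\{s,t\}\in\mathcal M}p_{ts}p_{st}.$$
Here $\prec$ ranges over all orderings of the units, and $\mathcal M$ over all collections of disjoint pairs. Both quantities are zero for the sequential scheme.

**Condition 2 (Nearly sequential).** $d_T=o(T)$ and $\mu_T=o(T)$.

Theorem 1 below shows that both requirements are necessary, for deterministic and random schemes alike.

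**Theorem 1.** Fix any $\alpha\in(0,1)$. If Condition 2 fails, then there are populations and learners satisfying Condition 1 such that $\hat V\to\sigma^2$ in probability and
$$\liminf\mathbb P(\tau\in\mathcal S_\alpha)<1-\alpha.$$
They can be chosen with the following further properties.

(i) If $\limsup\mu_T/T>0$ and the schemes are deterministic, the lower limit is at most $2\Phi(q_\alpha/\sqrt2)-1$.

(ii) If $\limsup d_T/T>0$, then $\check V=T\operatorname{var}(\hat\tau)=1$ for every $T$.

Part (i) is a failure of variance estimation, and reduces nominal 95% coverage to 83.4%. Part (ii) is a failure of normality. It applies to Example 2, although the errors $D_t$ in that scheme are uncorrelated for every learner.

The learner in part (ii) is not told the scheme. It divides the units into $k$ types by a covariate, and the prediction for each type responds to the treatment imbalance among training units of the next type. In the limit, any $k-1$ of the type totals are independent, but all $k$ are not. This perturbs the $k$th moment and no lower one. An arithmetic property of Hermite polynomials lets us choose $k$ so that coverage changes at the prescribed level.

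### 3.2 Consequences for efficiency

Let $\bar n_t=\sum_sp_{ts}$ be the expected training size of unit $t$.

**Proposition 1.** If a sequence of schemes is valid at some level, then every continuous nonincreasing function $R$ on $[0,1]$ satisfies
$$\liminf\ T^{-1}\sum_tR(\bar n_t/T)\ \ge\ \int_0^1R(u)\,du. \tag{1}$$
The sequential scheme attains equality. In particular, valid schemes have $\limsup T^{-2}\sum_t\bar n_t\le1/2$. Deterministic schemes that violate this last bound fall under Theorem 1(i).

Suppose that $R$ is a learning curve, in the sense that $\mathbb Ev_t=R(\bar n_t/T)+o(1)$ uniformly in $t$. The left side of (1) is then $\sigma^2$. Thus the sequential scheme minimizes $\sigma^2$ among valid schemes, simultaneously for all such curves.

## 4 Sufficient conditions for valid inference

### 4.1 Thinned schemes

Let $\Delta_T=\max(d_T,\mu_T)/T$.

**Theorem 2.** Suppose that Condition 2 holds and the schemes are $\eta_T$-thinned, where $\eta_T>0$ and $\Delta_T/\eta_T^a\to0$ for every $a>0$. Then the schemes are normal and valid at every level.

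Theorems 1 and 2 together give the characterization.

**Corollary 1.** Fix $\eta\in(0,1)$. For a sequence of $\eta$-thinned schemes, the following are equivalent:

(a) it is valid at some level;

(b) it is valid at every level;

(c) it is normal;

(d) it is nearly sequential.

For instance, Example 3 supports every learner satisfying Condition 1 after 1% thinning, however slowly $b/T$ tends to zero.

### 4.2 Deterministic schemes

Without thinning, a learner can exploit exact parity relations among large training sets. Theorem 3 below gives the number of cycles that can always be tolerated. Let $\nu_k$ be the number of directed cycles on $k$ distinct units.

**Theorem 3.** (i) If deterministic schemes satisfy $\nu_k=o(T^{k/2})$ for each fixed $k\ge2$, then they are normal and valid at every level.

(ii) Let $K=2$ and $e_t(z)=1/2$. There are deterministic schemes with $\mu_T=0$, $d_T\le1$, and $\nu_k\le T^{k/2}$ for all $k$, together with populations and learners satisfying Condition 1, such that
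$$\mathbb P(\tau\in\mathcal S_\alpha)\to\Phi(q_\alpha/\sqrt2).$$
At the nominal 95% level, this limit is 91.7%.

The sequential scheme is the case of part (i) in which every $\nu_k$ is zero. The learner in part (ii) can be run on the sequential scheme after reversing only $\lfloor T/2\rfloor$ of its $T(T-1)/2$ arcs.

Thinning is unnecessary for learners that would not notice it.

**Corollary 2.** Suppose that the schemes are deterministic, $\mu_T=0$, $d_T=o(T)$, and Condition 1 holds. Let $\hat m_t'(z)$ be the prediction after deleting each arc independently with probability $\eta_T$. Suppose that
$$T^{-1}\sum_{t,z}\mathbb E\{\hat m_t(z)-\hat m_t'(z)\}^2\to0\quad\text{whenever }\eta_T\to0.$$
Then $\sqrt T(\hat\tau-\tau)\to\mathcal N(0,\sigma^2)$ in distribution, and $\liminf\mathbb P(\tau\in\mathcal S_\alpha)\ge1-\alpha$ for every $\alpha$.

## 5 Discussion

The ordering used by Li and Zhao (2026) is, up to the departures allowed by Condition 2, necessary for their black-box guarantee. After slight thinning, all of those departures are harmless.

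The results have three limitations. They concern independent assignments and the equally weighted estimator with one prediction per unit, so they do not cover general aggregation over repeated splits. The coverage deficit that we prove in Theorem 1(ii) does not vanish with $T$, but it may be numerically very small. Finally, for arbitrary learners without thinning, we give a necessary condition and a sharp cycle-count criterion, but not a full characterization.

## References

Austern, M. and Zhou, W. (2025). Asymptotics of cross-validation. *Ann. Inst. H. Poincaré Probab. Statist.*

Bayle, P., Bayle, A., Janson, L. and Mackey, L. (2020). Cross-validation confidence intervals for test error. *NeurIPS*.

Bender, M. A. and Ron, D. (2002). Testing properties of directed graphs: acyclicity and connectivity. *Random Structures Algorithms* 20.

Blum, A., Kalai, A. and Langford, J. (1999). Beating the hold-out: bounds for K-fold and progressive cross-validation. *COLT*.

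Boglioni Beaulieu, G., Lafaye de Micheaux, P. and Ouimet, F. (2021). Counterexamples to the classical central limit theorem for triplewise independent random variables having a common arbitrary margin. *Depend. Model.* 9.

Brown, B. M. (1971). Martingale central limit theorems. *Ann. Math. Statist.* 42.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21.

Fava, B. (2026). Cross-fitting under nonregularity: normality and inference via locality. arXiv:2610.02944.

Kahn, J. and Kalai, G. (2007). Thresholds and expectation thresholds. *Combin. Probab. Comput.* 16.

Kearns, M. and Ron, D. (1999). Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Comput.* 11.

Li, X. and Zhao, A. (2026). Design-based theory for causal inference from adaptive experiments. arXiv:2602.21998.

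Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Ann. Statist.* 44.

McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. *Ann. Probab.* 2.

Nachum, I., Urbanke, R. and Weinberger, T. (2025). The structure of cross-validation error: stability, covariance, and minimax limits. arXiv:2511.03554.

Pruss, A. R. (1998). A bounded N-tuplewise independent and identically distributed counterexample to the CLT. *Probab. Theory Related Fields* 111.

Schur, I. (1931). Affektlose Gleichungen in der Theorie der Laguerreschen und Hermiteschen Polynome. *J. Reine Angew. Math.* 165.

Soloff, J. A., Barber, R. F. and Willett, R. (2024). Bagging provides assumption-free stability. *J. Mach. Learn. Res.* 25.

Üstünel, A. S. and Zakai, M. (1995). Random rotations of the Wiener path. *Probab. Theory Related Fields* 103.

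Wager, S. (2024). Sequential validation of treatment heterogeneity. arXiv:2405.05534.

Wager, S., Du, W., Taylor, J. and Tibshirani, R. J. (2016). High-dimensional regression adjustments in randomized experiments. *Proc. Natl. Acad. Sci.* 113.

# Supplementary Material

Section S1 proves the necessary conditions, and Section S2 the sufficient conditions.

**Notation and useful facts.** Let $\zeta$ denote a standard normal variable independent of everything else. Constants $C_m$ depend only on $m$ and may change between lines. The Hermite polynomials are
$$\mathrm{He}_m(x)=\sum_{0\le i\le m/2}(-1)^i\binom m{2i}(2i-1)!!\,x^{m-2i}.$$
Mehler's formula states that, for $|\rho|<1$, the density of $\rho w+\sqrt{1-\rho^2}\,\zeta$ at $x$ is $\varphi(x)\sum_m\rho^m\mathrm{He}_m(w)\mathrm{He}_m(x)/m!$.

We use the martingale central limit theorem in the following form (Brown, 1971; McLeish, 1974). If the increments are bounded by constants tending to zero, and their conditional variances sum to $v+o_{\mathbb P}(1)$ for a constant $v$, then their sum converges in distribution to $\mathcal N(0,v)$.

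All counterexamples have the same form. Put
$$\omega_t^2=\sum_z\frac{c_z^2}{e_t(z)},\qquad\varepsilon_t=\frac{c_{Z_t}}{\omega_te_t(Z_t)}.$$
The $\varepsilon_t$ are independent, with mean zero, variance one, and $|\varepsilon_t|\le\underline e^{-1/2}$. Given bounded functions $f_t$ of the information available to the learner, set $Y_t(z)=0$ and $\hat m_t(z)=-f_t/\omega_t$ for all $z$. Then
$$\tau=0,\qquad\hat\tau_t=D_t=\varepsilon_tf_t,\qquad v_t=f_t^2. \tag{S1}$$
The two versions of $\hat V$ coincide, because $\sum_zc_z\hat m_t(z)=0$.

## S1 Proofs of the results in Section 3

### S1.1 Lemmas

The sampling argument in the first lemma follows Bender and Ron (2002).

**Lemma S1.** If $\limsup d_T/T>0$, there are an integer $j\ge2$ and a subsequence along which $\liminf\operatorname{tr}\{(P/T)^k\}>0$ for every positive multiple $k$ of $j$.

*Proof.* Restrict to a subsequence with $d_T>\delta T$, where $0<\delta<1$. There is a nonempty set $W$ such that $\sum_{s\in W}p_{ts}>\delta T$ for all $t\in W$. Otherwise we could repeatedly remove a unit whose row sum over the remaining units is at most $\delta T$, and the order of removal would give $d_T\le\delta T$.

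Say that $t$ *points to* $s$ if $p_{ts}\ge\delta/2$. Then $|W|\ge\delta T$, and each unit in $W$ points to at least $\delta T/2$ units in $W$. Fix $n$ with $n(1-\delta/2)^{n-1}\le1/2$, and draw $n$ units independently and uniformly from $W$. With probability at least $1/2$, every draw points to another draw, in which case some of the draws form a cycle.

There are at most $n^{n+1}$ sequences of draw indices that could form this cycle. Hence, for some $j\in\{2,\dots,n\}$, the first $j$ draws form a cycle in that order with probability at least $n^{-n-1}/2$. It follows that
$$\operatorname{tr}\{(P/T)^j\}\ge\delta^j(\delta/2)^jn^{-n-1}/2.$$
Pass to a subsequence on which $j$ is constant.

Now let $k=jl$. Put $F(x_1,\dots,x_j)=p_{x_1x_2}\cdots p_{x_jx_1}$, and let $x_{a,b}$, for $a\le j$ and $b\le l$, be independent uniform draws from all $T$ units. Applying Jensen's inequality once in each of the $j$ coordinates gives
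$$\mathbb E\prod_{b_1,\dots,b_j\le l}F(x_{1,b_1},\dots,x_{j,b_j})\ge(\mathbb EF)^{l^j}=\big[\operatorname{tr}\{(P/T)^j\}\big]^{l^j}.$$
All entries of $P$ lie in $[0,1]$, and the product on the left includes the entry for every step of the closed walk $x_{1,1},\dots,x_{j,1},x_{1,2},\dots,x_{j,l},x_{1,1}$. The left side is therefore at most $\operatorname{tr}\{(P/T)^k\}$. ∎

The next lemma uses an elementary case of the irreducibility theorem of Schur (1931).

**Lemma S2.** For every $q>0$ and $j\ge2$, some positive multiple $k$ of $2j$ satisfies $\mathrm{He}_{k-1}(q)\ne0$.

*Proof.* For an odd prime $r$, the polynomial $\mathrm{He}_r(x)/x$ is monic, and its other coefficients are divisible by $r$. Its constant term $\pm r(r-2)!!$ is not divisible by $r^2$. By Eisenstein's criterion, it is irreducible over $\mathbb Q$. These polynomials have different degrees, so $q$ is a root of at most one of them. By Dirichlet's theorem, infinitely many primes satisfy $r\equiv-1\pmod{2j}$. Choose one with $\mathrm{He}_r(q)\neq0$, and take $k=r+1$. ∎

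### S1.2 Proof of Theorem 1

**Case 1: $\limsup\mu_T/T>0$.** Take pairs attaining $\mu_T$, and discard those with $p_{ts}p_{st}=0$. In (S1), set $f_t=I_{ts}\varepsilon_s$ if $t$ is paired with $s$, and $f_t=0$ if $t$ is unpaired.

The pairs make independent, bounded, centered contributions $(I_{ts}+I_{st})\varepsilon_t\varepsilon_s$ to $\sum_tD_t$, with variances $p_{ts}+p_{st}+2p_{ts}p_{st}$. Choose a subsequence on which
$$\mu_T/T\to\mu>0,\qquad T^{-1}\sum_{\{s,t\}}(p_{ts}+p_{st})\to\sigma^2.$$
Then $\sigma^2\ge2\mu$, with equality for deterministic schemes. The law of large numbers gives $\check V\to\sigma^2$ and $\hat V\to\sigma^2$, whereas $\sqrt T\hat\tau\to\mathcal N(0,\sigma^2+2\mu)$. The coverage therefore tends to
$$2\Phi\big(q_\alpha/\sqrt{1+2\mu/\sigma^2}\big)-1<1-\alpha.$$
For $T$ outside the subsequence, take $f_t=\sigma$. This proves the main claim in this case, and part (i).

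**Case 2: $\limsup d_T/T>0$.** Lemmas S1 and S2 give an even $k\ge4$ and a subsequence on which
$$\mathrm{He}_{k-1}(q_\alpha)\ne0,\qquad\liminf\operatorname{tr}\{(P/T)^k\}>0. \tag{S2}$$
We work along this subsequence, using random covariates that will be fixed in Step 4.

Independently for each unit, draw a uniform type $a_t\in\mathbb Z/k\mathbb Z$ and an independent $U_t\sim\mathcal N(0,1)$. With $\operatorname{sign}(0)=1$, define
$$\xi_t=T^{-1/2}\sum_{s\in N_t:\,a_s=a_t+1}\varepsilon_s,\qquad 
f_t^\circ=\operatorname{sign}(\xi_t-U_t),\qquad 
S_a=T^{-1/2}\sum_{t:\,a_t=a}\varepsilon_tf_t^\circ.$$

*Step 1: any $k-1$ totals are asymptotically independent.* Condition on the covariates, the training sets, and the assignments outside type $a$. Then $S_a$ is a sum of independent centered terms of size $O(T^{-1/2})$. Thus each moment of $S_a$ is bounded uniformly in $T$.

Fix a type $b$, and reveal the assignments by type in the order $b,b-1,b-2,\dots$. Given the covariates and training sets, any linear combination $\sum_{a\ne b}u_aS_a$ is a sum of martingale differences. Their conditional variances sum to $\sum_{a\neq b}u_a^2\,\#\{t:a_t=a\}/T$, which tends in probability to $\sum_{a\ne b}u_a^2/k$.

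Hence, along a further subsequence, $(S_a)$ converges in distribution and in all moments to a vector $(G_a)$, any $k-1$ of whose coordinates are independent $\mathcal N(0,1/k)$.

*Step 2: the product of all $k$ totals has positive mean.* Condition on the types, and let $a_s=a_t+1$. Let $\xi'$ be $\xi_t$ with the term for $s$ omitted, and put $\psi=2\Phi-1$. The variable $\xi'$ is independent of $(I_{ts},\varepsilon_s)$, and $\mathbb P(|\xi'|\le2)\ge3/4$ by Chebyshev's inequality. The function $\psi$ is increasing, with $\psi'\ge2\varphi(3)$ on $[-3,3]$. Therefore, for $T\ge1/\underline e$,
$$\mathbb E(\varepsilon_sf_t^\circ)=p_{ts}\,\mathbb E\big[\varepsilon_s\{\psi(\xi'+\varepsilon_s/\sqrt T)-\psi(\xi')\}\big]\ge\varphi(3)\,p_{ts}/\sqrt T.$$

Choose one unit $t_a$ of each type $a$. The variable $\varepsilon_{t_{a+1}}f^\circ_{t_a}$ depends only on $N_{t_a}$, $U_{t_a}$, and the assignments of type $a+1$. These $k$ variables are therefore independent. Expanding the product and then averaging over the types gives
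$$\mathbb E\prod_aS_a\ge\Big\{\frac{\varphi(3)}{kT}\Big\}^k\sum_{t_0,\dots,t_{k-1}\text{ distinct}}\ \prod_ap_{t_at_{a+1}}
=\Big\{\frac{\varphi(3)}k\Big\}^k\big[\operatorname{tr}\{(P/T)^k\}-O(1/T)\big].$$
By (S2), $\gamma=\mathbb E\prod_aG_a>0$.

Let $W_\pm=\pm G_0+\sum_{a\ne0}G_a$. The only monomial of degree at most $k$ that involves every coordinate is $\prod_aG_a$. Comparing moments with those of independent normals gives
$$\mathbb E\,\mathrm{He}_m(W_\pm)=0\quad(1\le m<k),\qquad\mathbb E\,\mathrm{He}_k(W_\pm)=\pm k!\,\gamma. \tag{S3}$$

*Step 3: the moment perturbation changes the coverage.* Fix $\rho\in(0,1/2]$. Add independent covariates $\beta_t\in\{-1,1\}$ with mean $\rho$. In (S1), use $f_t=\pm\beta_tf_t^\circ$ for type $0$, and $f_t=\beta_tf_t^\circ$ for the other types.

Write $\beta_t=\rho+(\beta_t-\rho)$, and apply the central limit theorem to the $\beta_t$ conditionally on everything else. Since $T^{-1}\sum_t\varepsilon_t^2\to1$ in probability,
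$$\sqrt T\hat\tau\to\rho W_\pm+\sqrt{1-\rho^2}\,\zeta\ \text{ in distribution},\qquad\hat V\to1\ \text{ in probability}.$$
The coverage thus tends to $\mathbb EQ(\rho,W_\pm)$, where
$$Q(\rho,w)=\Phi\Big(\frac{q_\alpha-\rho w}{\sqrt{1-\rho^2}}\Big)-\Phi\Big(\frac{-q_\alpha-\rho w}{\sqrt{1-\rho^2}}\Big).$$

By Mehler's formula,
$$\partial_\rho^mQ(0,w)=\mathrm{He}_m(w)\int_{-q_\alpha}^{q_\alpha}\mathrm{He}_m(x)\varphi(x)\,dx.$$
For $m=k$, the integral is $-2\mathrm{He}_{k-1}(q_\alpha)\varphi(q_\alpha)$. For $0\le\rho\le1/2$, the derivative of order $k+1$ is bounded by a constant times $1+|w|^{k+1}$. Taylor's theorem and (S3) give
$$\mathbb EQ(\rho,W_\pm)=1-\alpha\mp2\gamma\,\mathrm{He}_{k-1}(q_\alpha)\varphi(q_\alpha)\rho^k+O(\rho^{k+1}).$$
The laws of $W_\pm$ do not depend on $\rho$. By (S2), one choice of sign and a small fixed $\rho$ make this limit less than $1-\alpha$.

*Step 4: fixing the population.* For each $T$, fix covariate values at which the conditional coverage is no larger than its average. For all covariate values, $f_t^2=1$, so $\check V=1$ and Condition 1 holds.

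Because $k\ge4$, no two predictions depend on each other's assignments. The $D_t$ are therefore uncorrelated, and $T\operatorname{var}(\hat\tau)=1$. Together with $\hat\tau_t^2=\varepsilon_t^2$, this gives $\hat V\to1$ for the fixed populations. This proves the main claim in this case, and part (ii). ∎

### S1.3 Proof of Proposition 1

By Theorem 1, $d_T=o(T)$. In an ordering that attains $d_T$, the $i$th unit has expected training size at most $i-1+d_T$. Monotonicity and uniform continuity of $R$ give (1), and the sequential scheme gives a Riemann sum for the integral. Taking $R(u)=1-u$ gives the bound $1/2$.

A deterministic scheme with at least $(1/2+\delta)T^2$ arcs has at least $\delta T^2$ pairs that train on each other. Each such pair intersects fewer than $2T$ pairs, including itself. Greedy selection gives $\mu_T\ge\delta T/2$. ∎

## S2 Proofs of the results in Section 4

Call $(g_t)$ a *centered array* if each $g_t$ is a function of $Z_t$, $N_t$, and $(Z_s)_{s\in N_t}$, is bounded by one in absolute value, and has mean zero over $Z_t$ for every value of its other arguments. For such an array, put
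$$S=T^{-1/2}\sum_tg_t,\qquad\Gamma_m=T^{-m/2}\sum_{t_1,\dots,t_m\text{ distinct}}\mathbb E(g_{t_1}\cdots g_{t_m}).$$
Let $I=(I_{ts})$. Integrating over $Z_s$ shows that, for any set $B$ of units,
$$\mathbb E\Big(\prod_{t\in B}g_t\ \Big|\ I\Big)=0\quad\text{if some }s\in B\text{ lies in no }N_t\text{ with }t\in B. \tag{S4}$$

### S2.1 Lemmas

The first lemma is a moment version of the product method of McLeish (1974).

**Lemma S3.** Suppose that every sequence of centered arrays satisfies $\Gamma_m=o(1)(1+\mathbb E|S|^m)$ for each $m\ge2$. Then the schemes are normal, and $\hat V\ge\sigma^2+o_{\mathbb P}(1)$ under Condition 1. In particular, they are valid at every level.

*Proof.* Put $x_t=g_t/\sqrt T$ and $s_j=\sum_tx_t^j$. Then $s_1=S$, and $|s_j|\le T^{1-j/2}$ for $j\ge2$. Newton's identities give
$$\sum_{t_1,\dots,t_m\text{ distinct}}x_{t_1}\cdots x_{t_m}=\sum_{\pi}\operatorname{sgn}(\pi)\prod_{\text{cycles }O\text{ of }\pi}s_{|O|}, \tag{S5}$$
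where $\pi$ ranges over the permutations of $m$ elements. The right side is a monic polynomial of degree $m$ in $S$, with coefficients bounded by $m!$. If $s_2=v>0$ and $s_j=0$ for $j\ge3$, it equals $v^{m/2}\mathrm{He}_m(S/\sqrt v)$.

For even $m$, it follows that $\Gamma_m\ge\mathbb ES^m/2-C_m$. The hypothesis then gives $\mathbb ES^m=O(1)$. In particular, every centered array satisfies
$$T^{-1}\sum_tg_t=o_{\mathbb P}(1). \tag{S6}$$

Under Condition 1, $D_t$ and $D_t^2-v_t$ are constant multiples of centered arrays. Thus $T^{-1}\sum_tD_t^2\to\sigma^2$ in probability. After rescaling $c$, we may take $g_t=D_t$. The bounded coefficients in (S5) then converge in probability to those of $\sigma^m\mathrm{He}_m(S/\sigma)$. All moments of $S$ are bounded, $\Gamma_1=0$, and $\Gamma_m\to0$ for $m\ge2$. Hence $\mathbb E\,\mathrm{He}_m(S/\sigma)\to0$ for every $m\ge1$, and the method of moments gives normality.

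Finally, $\hat V$ is the sample variance of $D_t+u_t$, where $u_t=\tau_t$ or $u_t=\sum_zc_zA_t(z)$. Applying (S6) to $D_t$ and $D_tu_t$ shows that the sample covariance of $D_t$ and $u_t$ tends to zero. Therefore $\hat V\ge\sigma^2+o_{\mathbb P}(1)$. ∎

Let $\mathcal J$ be the set of matrices with entries $\sqrt{p_{ts}}\,a_{ts}$, where $a_{ts}\ge0$ and $\sum_sa_{ts}^2\le1$ for each $t$.

**Lemma S4.** For $l\ge2$ and $J_1,\dots,J_l\in\mathcal J$,
$$\operatorname{tr}(J_1\cdots J_l)\le T^{l/2}\min\{1,\,2l\Delta_T^{1/4}\}.$$

*Proof.* Each matrix has Frobenius norm at most $\sqrt T$, which gives the bound $T^{l/2}$.

For $l=2$, the trace has the form $\sum_{t,s}\sqrt{p_{ts}p_{st}}\,a_{ts}a'_{st}$. It vanishes if $\mu_T=0$. Otherwise, put $\delta=(\mu_T/T)^{1/4}$. By the Cauchy–Schwarz inequality, pairs with $p_{ts}p_{st}\le\delta^2$ contribute at most $\delta T$.

Among the remaining pairs, take a maximal disjoint collection. It contains at most $2\mu_T/\delta^2$ units, and every remaining pair includes one of them. By the Cauchy–Schwarz inequality again, these pairs contribute at most $2(2\mu_TT/\delta^2)^{1/2}=2\sqrt2\,\delta T$. The total is at most $4\delta T$.

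For $l\ge3$, fix an ordering that attains $d_T$. Let $J^+$ retain the entries of $J$ with $t\prec s$. Every closed walk of positive weight has a step to a later unit, so
$$\operatorname{tr}(J_1\cdots J_l)\le\sum_{i=1}^l\operatorname{tr}(J_1\cdots J_i^+\cdots J_l).$$
By cyclic symmetry, it suffices to bound the term $i=1$.

The column sums $w_s=\sum_{t\prec s}p_{ts}$ total at most $d_TT$. Thus at most $\sqrt{d_TT}$ units have $w_s>\sqrt{d_TT}$. Let $\Pi$ be the coordinate projection onto these units, and $\Pi^\perp$ the complementary projection. For any vector $x$, the Cauchy–Schwarz inequality in each row gives
$$\|J_1^+\Pi^\perp x\|^2\le\sum_{s:\,w_s\le\sqrt{d_TT}}w_sx_s^2\le\sqrt{d_TT}\,\|x\|^2.$$
Also, $\|\Pi J_2\|_{\rm F}^2\le\sqrt{d_TT}$. Because $l\ge3$,
$$\operatorname{tr}(J_1^+J_2\cdots J_l)\le\Big(\|J_1^+\Pi^\perp\|_{\rm op}\|J_2\|_{\rm F}+\|J_1^+\|_{\rm F}\|\Pi J_2\|_{\rm F}\Big)\prod_{i=3}^l\|J_i\|_{\rm F}\le2(d_T/T)^{1/4}T^{l/2}.$$
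Summing the $l$ terms completes the proof. ∎

**Lemma S5.** For an $\eta$-thinned scheme with $\eta>0$, every centered array satisfies
$$|\Gamma_m|\le C_m\,\eta^{-m^2/2}\Delta_T^{1/4}\qquad(m\ge2).$$

*Proof. Step 1: expansion in the training indicators.* Let $y_{ts}=(I_{ts}-p_{ts})/(1-p_{ts})$. These variables are independent and centered, with variances $p_{ts}/(1-p_{ts})$. Moreover, $1-y_{ts}=0$ when $s\in N_t$.

Fix distinct $t_1,\dots,t_m$. By (S4), whenever $\mathbb E(\prod_ig_{t_i}\mid I)\ne0$, we have $\prod_{i\ne j}(1-y_{t_it_j})=0$ for every $j$. Consequently,
$$\mathbb E\prod_ig_{t_i}=\mathbb E\Big[\prod_ig_{t_i}\cdot\prod_j\Big\{1-\prod_{i\ne j}(1-y_{t_it_j})\Big\}\Big].$$
Expanding the product over $j$ gives terms $\pm\prod_i\prod_{j\in B_i}y_{t_it_j}$. They are indexed by at most $2^{m^2}$ *patterns* $(B_1,\dots,B_m)$, which satisfy
$$i\notin B_i,\qquad\bigcup_iB_i=\{1,\dots,m\}.$$

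Write $Z=(Z_1,\dots,Z_T)$, and define $h_t(B)=\mathbb E(g_t\prod_{s\in B}y_{ts}\mid Z)$. Given $Z$, each $g_t$ depends only on row $t$ of $I$, and the rows are independent. A pattern therefore contributes
$$\pm\mathbb E\prod_ih_{t_i}(\{t_j:j\in B_i\}). \tag{S7}$$
We fix a pattern and a value of $Z$, and bound the absolute value of this product, summed over distinct $t_1,\dots,t_m$.

*Step 2: bounds that hold for every learner.* The products $\prod_{s\in B}y_{ts}$ are orthogonal as $B$ varies. Bessel's inequality gives numbers $b_t(B)\ge0$ such that
$$|h_t(B)|\le b_t(B)\prod_{s\in B}\sqrt{p_{ts}/\eta},\qquad\sum_Bb_t(B)^2\le1.$$

For each index $j$, choose a *parent* $\pi(j)$ with $j\in B_{\pi(j)}$. For a tuple $\mathbf s=(s_j)_{j:\pi(j)=i}$ of distinct units, define $a_i(t;\mathbf s)\ge0$ by
$$a_i(t;\mathbf s)^2=\frac1{m!}\sum_{B:\ |B|=|B_i|,\ B\supseteq\mathbf s}b_t(B)^2.$$
Set $a_i=0$ on tuples with repeated entries. Each $B$ contains at most $m!$ such tuples, so
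$$\sum_{\mathbf s}a_i(t;\mathbf s)^2\le1\quad\text{for every }t. \tag{S8}$$
Dropping the factors $\sqrt{p_{ts}}\le1$ that do not join a parent to its child, we bound the required sum by $C_m\eta^{-m^2/2}$ times
$$\sum_{t_1,\dots,t_m}\ \prod_ia_i\big(t_i;(t_j)_{j:\pi(j)=i}\big)\prod_j\sqrt{p_{t_{\pi(j)}t_j}}. \tag{S9}$$
All terms are nonnegative, so we have extended the sum to all tuples.

*Step 3: reduction to cycles.* Suppose that an index $j$ has no children. Then $a_j\le1$ by (S8). Drop this factor and $\sqrt{p_{t_{\pi(j)}t_j}}$, and sum over $t_j$ using
$$\sum_{t_j}a_{\pi(j)}\le\sqrt T\Big(\sum_{t_j}a_{\pi(j)}^2\Big)^{1/2}.$$
This removes $j$ at the cost of a factor $\sqrt T$. The new array for its parent still satisfies (S8).

Repeat until every remaining index has a child. On the remaining nonempty set, $\pi$ is then a permutation without fixed points. The remaining sum factors over its cycles into traces of products of matrices in $\mathcal J$. By Lemma S4, (S9) is at most $2m\Delta_T^{1/4}T^{m/2}$. This bound does not depend on $Z$, so summing (S7) over patterns proves the lemma. ∎

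### S2.2 Proofs of Theorem 2 and Corollary 1

Under the assumptions of Theorem 2, Lemma S5 gives $\Gamma_m\to0$ for every $m\ge2$. Lemma S3 then proves the theorem.

In Corollary 1, Theorem 2 shows that (d) implies (b) and (c), and (b) clearly implies (a). If (d) fails, Theorem 1 rules out (a). It also rules out (c), because normality and $\hat V\to\sigma^2$ would give limiting coverage $1-\alpha$. ∎

### S2.3 Proof of Theorem 3

**Part (i).** We use weighted covers of the kind in Kahn and Kalai (2007). Fix $m\ge2$. A *cover* is a family $\mathcal F$ of sets of at most $m$ units such that every directed cycle of length at most $m$ contains a member of $\mathcal F$. The weight of any family is
$$w(\mathcal F)=\sum_{F\in\mathcal F}T^{-|F|/2}.$$
Take a cover of minimum weight. Then $w(\mathcal F)\le\sum_{k=2}^m\nu_kT^{-k/2}\to0$, so $\emptyset\notin\mathcal F$ for large $T$.

Replacing all members that contain a set $E$ by $E$ itself gives another cover. Minimality therefore implies $\sum_{F\supseteq E}T^{-|F|/2}\le T^{-|E|/2}$. For any set $H$ with $|H|\le m$, splitting according to $E=F\cap H$ gives
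$$\sum_{F\in\mathcal F}T^{-|F\setminus H|/2}\le2^m. \tag{S10}$$

Let $\mathcal U$ consist of the nonempty unions of members of $\mathcal F$ that have at most $m$ elements. Each is a union of $m$ members, allowing repetitions. Adding these members one at a time and using (S10) gives
$$w(\mathcal U)\le2^{m^2}w(\mathcal F)\to0.$$

For $|B|=m$, inclusion–exclusion gives
$$\mathbb 1(B\text{ contains a member of }\mathcal F)=\sum_{H\in\mathcal U,\ H\subseteq B}\lambda(H).$$
Here $\lambda(H)$ is the sum of $(-1)^{|\mathcal L|+1}$ over subfamilies $\mathcal L\subseteq\mathcal F$ with union $H$, so $|\lambda(H)|\le2^{2^m}$.

Write $x_B=\prod_{t\in B}(g_t/\sqrt T)$. If $B$ contains no member of $\mathcal F$, it induces an acyclic graph, and $\mathbb Ex_B=0$ by (S4). Hence
$$\Gamma_m=m!\sum_{H\in\mathcal U}\lambda(H)\,\mathbb E\Big(x_H\sum_{B':\ B'\cap H=\emptyset,\ |B'|=m-|H|}x_{B'}\Big).$$
Apply (S5) to the units outside $H$, whose first power sum differs from $S$ by at most $m$. The inner sum is then at most $C_m(1+|S|^m)$ in absolute value. Since $|x_H|\le T^{-|H|/2}$,
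$$|\Gamma_m|\le C_m\,w(\mathcal U)\,(1+\mathbb E|S|^m).$$
Lemma S3 completes the proof.

**Part (ii).** Parity constructions are standard counterexamples to the central limit theorem under limited independence (Pruss, 1998), and the limit law below appears in Boglioni Beaulieu et al. (2021). Here we realize it on a nearly sequential graph.

In this design the $\varepsilon_t$ are independent fair signs. Let $n=\lfloor T/2\rfloor$. For $i\le n$, use (S1) with
$$N_i=\{n+i\},\quad f_i=\varepsilon_{n+i};\qquad 
N_{n+i}=\{1,\dots,n\}\setminus\{i\},\quad f_{n+i}=\prod_{j\le n,\ j\ne i}\varepsilon_j.$$
If $T$ is odd, set $N_T=\emptyset$ and $f_T=1$.

No two units train on each other, and the natural ordering gives $d_T\le1$. Every cycle alternates between the two halves and is determined by its sequence of units in the first half. Thus $\nu_k\le T^{k/2}$.

We have $\check V=1$. With $\theta=\prod_{j\le n}\varepsilon_j$,
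$$\sqrt T\hat\tau=(1+\theta)\,T^{-1/2}\sum_{i\le n}\varepsilon_i\varepsilon_{n+i}+o(1).$$
The products $\varepsilon_i\varepsilon_{n+i}$ are independent fair signs, jointly independent of $\theta$. The limit is therefore an equal mixture of the point mass at zero and $\mathcal N(0,2)$. Since $\hat V\to1$, the coverage tends to
$$\tfrac12+\tfrac12\{2\Phi(q_\alpha/\sqrt2)-1\}=\Phi(q_\alpha/\sqrt2).$$
Reversing the arcs $n+i\to i$ in the sequential scheme gives a graph that contains all the arcs used here. ∎

### S2.4 Proof of Corollary 2

For large $T$, take $\eta_T=1/\log\{T/(d_T+1)\}$, which tends to zero. Theorem 2 applies to the scheme $(1-\eta_T)P$. Use primes for the quantities computed under this scheme.

Boundedness and the assumption on the predictions give $\check V'-\check V=o_{\mathbb P}(1)$ and $\hat V'-\hat V=o_{\mathbb P}(1)$. Thus Condition 1 holds after thinning, with the same $\sigma^2$.

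Given the deletions, $D_t-D_t'$ depends only on $Z_t$ and $(Z_s)_{s\in N_t}$, and has mean zero over $Z_t$. No two units train on each other, so these differences are uncorrelated. Therefore
$$T\,\mathbb E(\hat\tau-\hat\tau')^2=T^{-1}\sum_t\mathbb E(D_t-D_t')^2\to0.$$
The normal limit of $\sqrt T(\hat\tau'-\tau)$ and the bound $\hat V'\ge\sigma^2+o_{\mathbb P}(1)$ from Lemma S3 now transfer to $\hat\tau$ and $\hat V$. ∎
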